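# THE PRICE OF ENCODING MULTICLASS LABELS IN BINARY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rubinstein, Bartlett and Rubinstein bound multiclass one-inclusion density by writing labels as bit strings [19]. We determine the worst-case cost of this reduction when the code is chosen optimally. Even with a separate prefix code for each instance, tailored to the class, a class of DS dimension $d$ over $q$ labels can force the next-bit problem to have VC dimension $\Theta(d\log q)$. For tie-free linear predictors with arbitrary label features in $\mathbb R^D$, the optimum is bounded when $D\le3$ and is $(D/2-1+o(1))\log_2q$ for fixed even $D\ge4$. Over countably many labels, there is a class of DS dimension one such that every $\{0,1,\star\}$-valued code giving it finite dimension also gives finite dimension to an unlearnable class.

## 1. Optimal Encodings & Mistake Bounds

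The reduction in [19] loses a factor depending on the number of labels. We ask whether a better encoding can always remove this loss, so that every multiclass problem becomes a binary problem of comparable capacity. The answer is no. Our definition extends the translations of Ben-David *et al.* [4] by letting them vary with the instance. We write $[q]=\{1,\dots,q\}$ and $\Pi_{\mathbf x}(C)$ for the projection of $C$ onto a sequence $\mathbf x$. Logarithms are to base 2.

**Definition 1.** *An* encoding $\Psi$ *assigns to each instance $x\in\mathcal X$ a set $\Psi_x$ of translations $\psi:\mathcal Y\to\{0,1,\star\}$. For $C\subseteq\mathcal Y^{\mathcal X}$, let*
$$\Psi\text{-dim}(C)=\sup\Big\{m\ \Big|\ \exists\,\mathbf x\in\mathcal X^m,\ \psi\in\textstyle\prod_i\Psi_{x_i}\ \text{ s.t. }\ \{0,1\}^m\subseteq\psi(\Pi_{\mathbf x}(C))\Big\}.$$
*For finite $\mathcal Y$, a* tree encoding *chooses for each $x$ a full binary tree with leaf set $\mathcal Y$. Each internal node contributes the translation sending its left descendants to $0$, its right descendants to $1$, and all other labels to $\star$. Let $\mathrm{enc}(C)$ be the minimum of $\Psi\text{-dim}(C)$ over tree encodings.*

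The dimension of a tree encoding is the VC dimension of its *next-bit class*. This is the partial binary class that maps an instance and a prefix of the correct codeword to the following bit. Any injective fixed-length code $\phi$ defines a tree whose translations are restrictions of its bits. Thus $\mathrm{enc}(C)\le VC(\phi(C))$, and lower bounds on $\mathrm{enc}$ apply to binary output codes of every length.

A *pseudo-cube* is a finite nonempty subset of $\mathcal Y^n$ in which each vector has, for each $i$, a neighbour differing from it only at coordinate $i$. Projections of pseudo-cubes are pseudo-cubes. The *DS dimension* $DS(C)$ is the largest $n$ for which a projection of $C$ onto $n$ instances contains a pseudo-cube [7]. It is finite exactly when $C$ is PAC learnable [5]. The *Natarajan dimension* is defined in the same way, using products of two-element sets.

A hyperedge of the *one-inclusion hypergraph* of $V\subseteq\mathcal Y^n$ consists of a direction $i$ and a maximal set of vectors agreeing off $i$; singletons are allowed. An orientation selects a head in each hyperedge. The out-degree of a vertex counts the hyperedges containing it that have a different head. Out-degree at most $r$ on all $n$-point projections gives worst-case expected risk at most $r/n$ from $n-1$ examples [11, 18]. Pabbaraju [16] proved that out-degree $DS(C)$ is always attainable.

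Parts (b) and (c) below are our main result. Part (a) shows that the reduction loses nothing beyond the dimension of the encoding.

**Theorem 2.** *Let $d\ge1$ and $q\ge2$.*

*(a) The one-inclusion hypergraph of any nonempty $C\subseteq[q]^n$ has an orientation with out-degree at most $\mathrm{enc}(C)$.*

*(b) Over classes with label set $[q]$,*
$$\frac{d\log q}{56}\ \le\ \max_{DS(C)=d}\mathrm{enc}(C)\ \le\ 5d\log q .$$
*The lower bound holds for a finite class that is learnable online with $3d$ mistakes.*

*(c) For every $n\ge2$ there is a class on $n$ instances, with at most $2^{13n+11}$ labels, such that $DS(C)\le2$ and $\mathrm{enc}(C)=n$.*

In part (c) every tree encoding shatters the whole domain. It therefore does not help to choose the code after seeing the unlabeled sample, as is done in [19].

Part (a) extends the density bound of Simon and Szörényi [20] from label orders to trees, by the induction of Haussler, Littlestone and Warmuth [11]. Related bounds, independent of the length of the output, are known for autoregressive learning [9]. The order of the upper bound in (b) is classical [4].

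Logarithmic gaps were known for particular encodings, notably one-versus-rest [6, 7]. The closest earlier obstruction to optimized codes comes from Pabbaraju's classes [15, 17], which build on [2]. They implicitly give a lower bound of order $\sqrt{\log q}$ on $VC(\phi(C))$ for fixed-length codes. Those classes have $\mathrm{enc}(C)=1$, however, since a tree can first split off the labels used by only one concept.

**Corollary 3.** *If $d\log q\ge112$, there is a class over $q$ labels with worst-case expected risk at most $d/n$ for all $n$, such that under every tree encoding, every prediction strategy for its next-bit class has worst-case expected risk $\Omega(\min\{1,(d\log q)/n\})$.*

The same obstruction occurs for the linear predictors of structured prediction. An instance of $\mathcal L_{D,q}$ is a tuple $x=(x_1,\dots,x_q)$ of distinct vectors in $\mathbb Q^D$. The concepts are $h_w(x)=\arg\max_y\langle w,x_y\rangle$, where $w\in\mathbb R^D$ has rationally independent coordinates. These restrictions exclude ties, and our lower bounds persist if they are dropped. Let $\mathcal L_D$ be the class in which instances of all lengths are allowed. Daniely and Shalev-Shwartz [7] showed that it has a compression scheme of size $D$, so it is learnable.

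**Theorem 4.** *If $D\le3$, then $\mathrm{enc}(\mathcal L_{D,q})\le11$ for all $q$. If $q\ge D\ge4$, then*
$$\Big(\Big\lfloor\frac D2\Big\rfloor-1\Big)\Big\lfloor\log\frac qD\Big\rfloor\ \le\ \mathrm{enc}(\mathcal L_{D,q})\ \le\ \Big\lfloor\frac{D-1}2\Big\rfloor\log q+O_D(\log\log q).$$
*The upper bound holds for every encoding that splits off one label at a time. For fixed even $D\ge4$, all such encodings are therefore asymptotically optimal.*

Definition 1 also covers the ternary output codes of [1], which need not be trees. Some have small dimension on every learnable class. For example, the all-pairs code gives the Natarajan dimension, but finiteness of that dimension does not imply learnability [5]. This defect cannot be avoided, even by a code designed for a single class.

**Theorem 5.** *There is a class $C\subseteq\mathcal Y^{\mathcal X}$, with $\mathcal X,\mathcal Y$ countable and $DS(C)=1$, that has the following property. For every encoding $\Psi$ with $\Psi\text{-dim}(C)<\infty$, some class $C'\subseteq\mathcal Y^{\mathcal X}$ has $\Psi\text{-dim}(C')<\infty$ and is not PAC learnable. The class $\mathcal L_4$ also has this property.*

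In particular, there is no collection of encodings such that a class is learnable exactly when it has finite dimension under one of them.

Finally, one may give a label several codewords, so that the bit string also records intermediate work. An *$M$-transcript reduction* of $C$ to a partial class $\mathcal B\subseteq\{0,1,\star\}^Z$ consists of a map $h\mapsto b_h\in\mathcal B$ and, for each instance $x$, a binary decision tree with at most $M$ leaves. This tree queries $b_h$ at points of $Z$, never receives $\star$, and outputs $h(x)$. Tree encodings give such reductions with $M=q$.

Let $\mathcal T_q$ have the tournaments on $[q]$ as instances and the two-element subsets of $[q]$ as concepts, a pair returning the winner of its match. Hou [12] used a tournament class of this kind against local regularization. It is learnable online with two mistakes: repeat the first label seen until the second appears.

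**Theorem 6.** *For $q\ge4$ and $2q\le M\le q^2$, the least VC dimension $m$ of a partial class to which $\mathcal T_q$ has an $M$-transcript reduction satisfies*
$$\log(q^2/M)-2\log\log q-O(1)\ \le\ m\ \le\ \log(q^2/M)+2 .$$

Bounded dimension thus requires nearly as many transcripts as there are concepts.

All of these lower bounds concern codes chosen without seeing the training labels. We do not determine the leading constant in Theorem 2(b), or in Theorem 4 for odd $D\ge5$.

### 1.1. Proof of Encoding Bound.

We first bound density by the dimension of any tree encoding (Lemma 7). For the lower bounds, every tree supplies a balanced cut of the labels (Lemma 8). A random construction is shattered along any choice of such cuts (Lemma 9), while its DS dimension remains small (Lemma 10).

For $V\subseteq\prod_{i=1}^n\mathcal Y_i$, let $V_{-i}$ be the projection deleting coordinate $i$, and put $E(V)=\sum_i(|V|-|V_{-i}|)$. This is the sum of $|e|-1$ over hyperedges $e$, so it bounds the number of non-singleton hyperedges.

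**Lemma 7.** *If $V$ is nonempty and has dimension $r$ under a tree encoding, then $E(V)\le r|V|$.*

*Proof.* We induct on $\sum_i|\mathcal Y_i|$. If every alphabet is a singleton, then $E(V)=0$. Otherwise choose sibling leaves $a,b$ in the tree at some coordinate $j$. Form $V'$ by merging them into their parent. Let $V''\subseteq V_{-j}$ consist of the vectors extended in $V$ by both $a$ and $b$. Then
$$|V|=|V'|+|V''|,\qquad V_{-j}=V'_{-j},\qquad |V_{-i}|\ge|V'_{-i}|+|V''_{-i}|\quad(i\ne j).$$
The inequality holds because each vector of $V''_{-i}$ has both extensions in $V_{-i}$. Hence $E(V)\le E(V')+E(V'')+|V''|$.

The dimension of $V'$ is at most $r$. If $V''$ is nonempty, its dimension is at most $r-1$, since the parent of $a,b$ can be added to any nodes that it shatters. Thus $E(V)\le r|V'|+(r-1)|V''|+|V''|=r|V|$. □

A translation *separates* a label $a$ from a set $B$ if it sends $a$ to one bit and all of $B$ to the other.

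**Lemma 8.** *Any set $L$ of at least two leaves of a tree has a partition $L=A\cup B$, with $|A|,|B|\ge|L|/3$, such that each $a\in A$ is separated from $B$ by the translation of some node.*

*Proof.* Descend from the root, always entering a child with the most descendants in $L$. Stop at the first node $v$ having at most $2|L|/3$ of them, and let $B$ be this set. Then $|B|>|L|/3$. For $a\in A=L\setminus B$, use the lowest common ancestor of $a$ and $v$. □

Our construction uses many copies of a variant of the Cantor class of [6]. We place them at random on a sparse hypergraph, following a method of Nešetřil and Rödl [14].

Fix integers $m\ge2$, $R\ge1$ and $p\ge N:=2^mR+1$, and a prime $P\ge m$. The *points* are the elements of $[m]\times\mathbb Z_P$. The $P^2$ *lines* are the sets $\{(i,u+iv):i\in[m]\}$ with $u,v\in\mathbb Z_P$. Each point lies on $P$ lines, and two points lie on at most one common line.

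A *labeling* chooses, for each line $e$ and each $i\in[m]$, a list of $N$ distinct elements of $[p]$. We name them $\alpha_{e,i}$ and $\beta_{e,i}(U,t)$, for $U\subseteq[m]$ and $t\in[R]$. Put
$$y_{e,U,t}(i)=\begin{cases}\alpha_{e,i}\,,&i\in U,\\ \beta_{e,i}(U,t)\,,&i\notin U.\end{cases}$$
A labeling defines two classes, both indexed by the triples $(e,U,t)$.

- The *spread class* has the points as instances. Concept $(e,U,t)$ gives the $i^{\text{th}}$ point of $e$ the label $y_{e,U,t}(i)$. Off $e$ it takes a *private* label, used by no other concept.
- The *stacked class* has domain $[m]$. Concept $(e,U,t)$ gives $i$ the label $(z,y_{e,U,t}(i))$, where $(i,z)\in e$.

A *cut* is a pair $(A,B)$ of disjoint nonempty subsets of $[p]$. Suppose that the points of a line $e$ have been assigned cuts $(A_i,B_i)$. Call $e$ *aligned* if $\alpha_{e,i}\in A_i$ for all $i$, and for every $U$ there is a $t$ with $\beta_{e,i}(U,t)\in B_i$ for all $i$. If $e$ is aligned and $\psi_i$ separates $\alpha_{e,i}$ from $B_i$ for each $i$, then
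$$\{0,1\}^m\subseteq\{\psi(y_{e,U,t}):U\subseteq[m],\ t\in[R]\}.\tag{1.1}$$

**Lemma 9.** *Let $\mathcal S$ be a set of cuts. Suppose that, for every assignment of cuts from $\mathcal S$ to the points of a line, a uniformly random labeling aligns that line with probability at least $\gamma>0$. If $P\ge4pm/\gamma$, then some labeling has an aligned line for every assignment of cuts from $\mathcal S$ to all but at most $P/2$ points.*

*Proof.* Fix such an assignment. At least $P^2/2$ lines avoid the unassigned points, and they are labeled independently. The probability that none is aligned is at most $\exp(-\gamma P^2/2)\le\exp(-2pmP)$. Recording an unassigned point as $(\emptyset,\emptyset)$ shows that there are at most $3^{pmP}$ assignments. Since $\ln3<2$, a union bound completes the proof. □

**Lemma 10.** *The spread class has DS dimension one and is learnable online with three mistakes. The same holds for a union of spread classes on disjoint domains, each concept taking its private label everywhere off its line. The stacked class has DS dimension at most two.*

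*Proof.* Suppose that the projection of a spread class, or of such a union, onto two instances contains a pseudo-cube. A label occurring at a coordinate of this pseudo-cube occurs there in at least two of its vectors. So no private label occurs, and all its vectors come from the unique line through the two instances. Among the concepts of that line, each $\beta$ label is used at its coordinate by at most one. Only the pair of $\alpha$ labels remains, which is not a pseudo-cube. As the class has distinct concepts, its DS dimension is one.

An online learner errs at most twice on the first two distinct instances. It has then seen a private label, which identifies the target, or it knows the line $e$. In the latter case any $\beta$ or private label identifies the target. Until one appears, the learner predicts the $\alpha$ labels on $e$, and so errs at most once more.

In the stacked class, the labels of two instances determine the line. Neighbours in a three-dimensional pseudo-cube therefore come from the same line. The vectors from that line would form a pseudo-cube, whose projection onto two coordinates is excluded as above. □

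*Proof of Theorem 2.* (a) Let $r=\mathrm{enc}(C)$; we may assume $r<n$. By Lemma 7, each $W\subseteq C$ meets $\sum_i|W_{-i}|=n|W|-E(W)\ge(n-r)|W|$ hyperedges. Hall's theorem assigns $n-r$ incident hyperedges to each vertex, using no hyperedge twice. Make each vertex the head of its assigned hyperedges, and orient the others arbitrarily.

(b) For the upper bound we use the Sauer lemma of [10]: a subset of $[q]^m$ with DS dimension at most $d$ has at most $\sum_{i\le d}\binom mi(q-1)^i$ elements. If an encoding shatters $m\ge d$ points, then $z=m/d$ satisfies $2^z\le\mathrm ezq$. For $z\ge5\log q$ we would have $2^z\ge2^{4z/5}q>\mathrm ezq$. Hence $m<5d\log q$.

For the lower bound take $R=(m+1)6^m$ and $p=6N$. Let $\mathcal S$ consist of the cuts whose sides both have size at least $p/3$. Draw the $N$ labels at a point of a line successively, in any order. Whatever the earlier draws were, the next one lies in a specified side with probability at least $(p/3-N)/p=1/6$.

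Thus all the $\alpha$ labels lie in their sets $A_i$ with probability at least $6^{-m}$. Conditionally on this, a given $U$ has no suitable $t$ with probability at most $(1-6^{-m})^R\le2^{-m-1}$. So Lemma 9 applies with $\gamma=6^{-m}/2$. Choose $P$ between $4pm/\gamma$ and $8pm/\gamma$ by Bertrand's postulate. Then
$$2^mR\le24^m,\qquad p\le12\cdot24^m,\qquad P\le96\cdot288^m.\tag{1.2}$$
The resulting spread class uses at most $p+P^22^mR\le2^{21m+14}$ labels.

Given any tree encoding of this class, apply Lemma 8 with $L=[p]$ at each point. Some line is aligned with the resulting cuts. Lemma 8 supplies the translations required in (1.1), so that line is shattered. The spread class therefore has $\mathrm{enc}\ge m$.

Now take the product of $d$ copies on disjoint domains, with a common label set. Any $d+1$ instances include two from one copy, so the product has DS dimension $d$. Its mistake bound is at most $3d$. Shattered sets in the factors combine, giving $\mathrm{enc}\ge dm$. If $\log q\ge56$, choose $m=\lfloor(\log q-14)/21\rfloor$, which is at least $2$ and at least $(\log q)/56$. For smaller $q$ the cube $\{1,2\}^d$ suffices.

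(c) Use the stacked class of the same labeling, with $m=n$. By (1.2) it has at most $pP\le2^{13n+11}$ labels. Given a tree encoding, obtain a cut for the point $(i,z)$ by applying Lemma 8 to the leaves $\{z\}\times[p]$ of the tree at $i$. Some line is aligned, and by (1.1) its concepts shatter all $n$ instances. No larger sequence is shattered, because two nodes of one tree cannot realize all four pairs of bits. □

*Proof of Corollary 3.* Take the class from Theorem 2(b). Its risk bound follows from [16]. Each of its next-bit classes shatters $m\ge(d\log q)/56\ge2$ points. Put $K=\max\{m,n\}$, give $m-1$ of these points probability $1/K$ each, and place the remaining mass on the last. Choose the target's bits on them uniformly. The test point is unseen with probability at least $\frac{m-1}K(1-1/K)^{n-1}\ge\frac{m-1}{\mathrm eK}$, and any strategy then errs with probability $1/2$. □

### 1.2. Proof of Linear Predictor Bound.

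There are finitely many trees on $q$ leaves, so an encoding must treat many nearby instances alike. Perturbing a neighbourly polytope then gives a shattered set (Lemma 11). The upper bound comes from counting the regions formed by convex polyhedra (Lemma 12).

Let $q\ge D\ge4$ and $k=\lfloor D/2\rfloor-1$. Call $x\in(\mathbb R^D)^q$ *neighbourly* if every $(k+1)$-subset $G\subseteq[q]$ is the set of maximizers of $y\mapsto\langle w,x_y\rangle$ for some $w$. The tuple $x_y=(y,y^2,\dots,y^D)$ is neighbourly: take $w$ from the coefficients of $-\prod_{g\in G}(y-g)^2$.

The vectors indexed by $G$ are affinely independent. Hence the projection of this $w$ onto the subspace on which they tie varies continuously with $x$, and the strict inequalities persist nearby. We may therefore fix a nonempty open set $\mathcal O$ of neighbourly tuples.

**Lemma 11.** *Let $a\notin B\subseteq[q]$ with $|B|\ge k2^r$. Suppose that the instances $x$ at which some member of $\Psi_x$ separates $a$ from $B$ are dense in a nonempty open set $\mathcal O'\subseteq\mathcal O$. Then $\Psi\text{-dim}(\mathcal L_{D,q})\ge kr$.*

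*Proof.* Fix $x^0\in\mathcal O'$ and let $c$ be the mean of its $q$ vectors. For each $k$-subset $F\subseteq B$, choose $w_F$ whose maximizers at $x^0$ are exactly $F\cup\{a\}$. Since $q>k+1$, we have $\langle w_F,x_b^0-c\rangle>0$ for $b\in F$.

For $S\subseteq B$, define $x^S$ by leaving the vectors outside $B$ unchanged and putting
$$x_b^S=\begin{cases}x_b^0+\varepsilon(x_b^0-c)\,,&b\in S,\\ x_b^0-\varepsilon(x_b^0-c)\,,&b\in B\setminus S.\end{cases}$$
For small $\varepsilon>0$, each $x^S$ lies in $\mathcal O'$. Moreover, the maximizers of $w_F$ at $x^S$ lie in $F\cap S$ if this set is nonempty, and otherwise $a$ is the unique maximizer.

These finitely many conditions survive small perturbations. We may thus replace each $x^S$ by an instance having a translation that separates $a$ from $B$, and each $w_F$ by a vector with rationally independent coordinates. The translated label of $h_{w_F}$ at $x^S$ then records whether $F$ meets $S$.

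Choose disjoint sets $B_1,\dots,B_k\subseteq B$, each identified with $\{0,1\}^r$. Let $S_{j,t}$ consist of the members of $B_j$ whose $t^{\text{th}}$ bit is 1. As $F$ ranges over the sets containing one element of each $B_j$, the $kr$ instances $x^{S_{j,t}}$ are shattered. □

**Lemma 12.** *Let $K_1,\dots,K_m\subseteq\mathbb R^\ell$ each be defined by fewer than $q$ strict affine inequalities. The points at which none of the defining functions vanishes realize $O_\ell\big((m+1)^\ell q^{\lfloor\ell/2\rfloor}\big)$ patterns of membership in the $K_i$.*

*Proof.* Choose a witness for each pattern, and a simplex $\Delta$ containing the witnesses in its interior. Perturb the inequalities, preserving the witnesses' patterns, so that each defines a half-space and no $\ell+1$ bounding hyperplanes meet, including those of $\Delta$.

Fix a pattern. Let $Q$ be the closure of the set of points in $\Delta$ that realize it and lie on no bounding hyperplane. This is a finite union of polytopes. Choose a vertex $z$ of its convex hull and put $I=\{i:z\in\partial K_i\}$. Then $|I|\le\ell$.

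Call a hyperplane *active* if it passes through $z$ and bounds $\Delta$ or some $K_i$ with $i\in I$. Near $z$, the set $Q$ is invariant under translations parallel to all active hyperplanes. As $z$ is extreme, these hyperplanes meet only in $z$. Thus $z$ is a vertex of $\Delta\cap\bigcap_{i\in I}\overline{K_i}$.

This polytope has at most $\ell q+1$ facets, and hence $O_\ell(q^{\lfloor\ell/2\rfloor})$ vertices by the Upper Bound Theorem [13]. There are at most $(m+1)^\ell$ choices of $I$. Finally, $z$ determines membership in each $K_i$ with $i\notin I$, so it serves at most $2^\ell$ patterns. □

*Proof of Theorem 4.* Let $D\ge4$. The root of any tree separates some label $a$ from a set $B$ of at least $q/2$ labels. There are finitely many pairs $(a,B)$, and the instances are dense in $\mathcal O$. A finite union of nowhere dense sets is nowhere dense, so one pair satisfies the density hypothesis of Lemma 11. Taking $r=\lfloor\log(q/D)\rfloor$ gives $k2^r\le q/2$ and proves the lower bound.

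Suppose next that each tree splits off one label at a time, and that $m$ nodes are shattered. Let $K_i$ be the open cone of weights for which the label split off at the $i^{\text{th}}$ node wins. The shattering concepts realize all $2^m$ patterns of membership in these cones. After positive rescaling, at least half of them lie in one of the hyperplanes $w_D=\pm1$. Lemma 12 gives
$$2^{m-1}=O_D\big((m+1)^{D-1}q^{\lfloor(D-1)/2\rfloor}\big),$$
which yields the upper bound.

For $D\le3$ we remove vertices of small degree, as in [8]. At an instance $x$, let $L$ be the set of labels not yet split off. By Euler's formula, the polytope $\mathrm{conv}\{x_y:y\in L\}$ has a vertex $x_a$ with at most five neighbours. Split off $a$ and repeat.

The weights for which $a$ beats the rest of $L$ form a cone $K$ defined by at most five strict inequalities. If $h_w(x)=a$ then $w\in K$, and if $h_w(x)\in L\setminus\{a\}$ then $w\notin K$. Shattering $m$ nodes therefore requires $2^m$ regions in an arrangement of $5m$ hyperplanes through the origin. In dimension at most three there are at most $25m^2-5m+2$ regions, so $m\le11$. □

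### 1.3. Proof for Arbitrary Translations.

We show that an encoding of finite dimension must, at many instances, compare only boundedly many labels at a time. Such an encoding cannot detect the pseudo-cubes of Brukhim *et al.* (Lemmas 13 and 14).

Throughout, $\mathcal Y$ contains the positive integers. Call an instance $x$ *$(s,p)$-narrow* if no member of $\Psi_x$ separates a label in $[p]$ from $s$ other labels in $[p]$.

**Lemma 13** (Brukhim *et al.* [5])**.** *For every $n\ge1$ there is an $n$-dimensional pseudo-cube of Natarajan dimension one.*

**Lemma 14.** *Fix $s$. Suppose that for all sufficiently large $p$ there is a set $X_p$ of $p$ instances that are $(s,p)$-narrow, and that these sets are disjoint. Then some class $C'$ has $DS(C')=\infty$ and $\Psi\text{-dim}(C')<\infty$.*

*Proof.* Let $Q_n$ be the pseudo-cube of Lemma 13. Choose distinct large integers $p_n$ so that $Q_n$ can be placed on $n$ instances of $X_{p_n}$ with labels in $[p_n]$. Extend its concepts by the label 1 everywhere else. The union $C'$ of these classes has infinite DS dimension.

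Suppose that $(x_1,\psi_1),\dots,(x_m,\psi_m)$ are shattered. Each $x_i$ lies in some $X_{p_n}$, since its label is not constant. If $x_i$ and $x_j$ lay in different such sets, no concept would realize bits differing from both $\psi_i(1)$ and $\psi_j(1)$. So all the $x_i$ lie in one set $X_{p_n}$. Each $\psi_i$ takes both bit values on $[p_n]$, and by narrowness it sends fewer than $2s$ labels of $[p_n]$ to bits.

Let $V$ consist of the vectors in $\Pi_{\mathbf x}(Q_n)$ whose translation contains no $\star$. Concepts from outside $Q_n$ supply at most one pattern, so $|V|\ge2^m-1$.

Expose the coordinates of $V$ in order. A given pair of labels can both extend at most one prefix, since two such prefixes would give Natarajan dimension two. Each coordinate therefore increases the number of prefixes by at most $\binom{2s}2$. Thus $2^m\le2+m\binom{2s}2$, which bounds $m$ in terms of $s$. □

*Proof of Theorem 5.* For each $m\ge2$ and $p>2^m$, apply Lemma 9 with $R=1$, taking $\mathcal S$ to be the cuts with $|A|=1$ and $|B|=2^m$. A line is aligned with a positive probability $\gamma$ that depends only on $m$ and $p$, so a suitable prime $P$ exists. Let $C$ be the union of the resulting spread classes on disjoint domains. Its domain and label set are countable, and $DS(C)=1$ by Lemma 10.

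Suppose that $\Psi\text{-dim}(C)<m$, and consider the part indexed by $(m,p)$. Each point that is not $(2^m,p)$-narrow supplies a cut in $\mathcal S$ and a translation separating its sides. If at most $P/2$ points were narrow, some line would be aligned and hence shattered, by (1.1). So more than $P/2\ge p$ points are narrow. Lemma 14, with $s=2^m$, now gives $C'$, which is not learnable by [7].

Suppose instead that $\Psi\text{-dim}(\mathcal L_4)<m$. For each $q\ge4$, Lemma 11 with $k=1$ and $r=m$ shows that the instances in $\mathcal O$ which are not $(2^m,q)$-narrow form a finite union of nowhere dense sets. Infinitely many instances of each length $q\ge4$ are therefore $(2^m,q)$-narrow, and Lemma 14 applies again. □

### 1.4. Proof of Transcript Bound.

A binary class of small dimension has few essentially different queries (Lemma 15). Small decision trees over these queries cannot describe all tournaments.

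**Lemma 15** (Alon *et al.* [2])**.** *Let a partial binary class on $n\ge2$ points have VC dimension at most $v$, where $v\ge1$. There is a set $\mathcal D$ of total binary functions, with $\log|\mathcal D|=O(v\log^2n)$, containing an extension of every member of the class.*

*Proof of Theorem 6.* Consider a reduction to a class $\mathcal B$ of VC dimension $m$. Regard each $z\in Z$ as the partial function $h\mapsto b_h(z)$ on the $\binom q2$ concepts of $\mathcal T_q$. These functions have VC dimension less than $2^{m+1}$, by Assouad's argument [3]. Indeed, a shattered set of that size could be indexed by $\{0,1\}^{m+1}$, and the queries realizing its coordinate functions would be shattered by $\mathcal B$.

Lemma 15 gives a set $\mathcal D$ of extensions with $\log|\mathcal D|=O(2^m\log^2q)$. Replacing each query by an extension changes no output of any decision tree. Listing the nodes in preorder shows that there are at most $(|\mathcal D|+q+1)^{2M}$ resulting trees. Distinct tournaments need distinct trees, so
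$$\binom q2\le2M\log(|\mathcal D|+q+1)=O(M2^m\log^2q).$$
Taking logarithms proves the lower bound.

For the upper bound put $g=\lceil q^2/M\rceil$. Let $Z$ consist of all sets of at most $g$ concepts, and let $b_h(z)=\mathbf 1[h\in z]$. At each instance, divide the concepts having a common label into as few groups of size at most $g$ as possible. There are at most $\binom q2/g+q\le M$ groups in all, and querying them in turn determines the label. If $m\ge1$ queries are shattered, each contains at least $2^{m-1}$ concepts. Hence $m\le\log g+1\le\log(q^2/M)+2$. □

## References

[1] Erin L. Allwein, Robert E. Schapire, and Yoram Singer. Reducing multiclass to binary: A unifying approach for margin classifiers. *Journal of Machine Learning Research*, 1:113–141, 2000.

[2] Noga Alon, Steve Hanneke, Ron Holzman, and Shay Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

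[3] Patrick Assouad. Densité et dimension. *Annales de l'Institut Fourier*, 33(3):233–282, 1983.

[4] Shai Ben-David, Nicolò Cesa-Bianchi, David Haussler, and Philip M. Long. Characterizations of learnability for classes of $\{0,\dots,n\}$-valued functions. *Journal of Computer and System Sciences*, 50(1):74–86, 1995.

[5] Nataly Brukhim, Daniel Carmon, Irit Dinur, Shay Moran, and Amir Yehudayoff. A characterization of multiclass learnability. In *FOCS*, 2022.

[6] Amit Daniely, Sivan Sabato, Shai Ben-David, and Shai Shalev-Shwartz. Multiclass learnability and the ERM principle. *Journal of Machine Learning Research*, 16:2377–2404, 2015.

[7] Amit Daniely and Shai Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

[8] David P. Dobkin and David G. Kirkpatrick. A linear algorithm for determining the separation of convex polyhedra. *Journal of Algorithms*, 6(3):381–392, 1985.

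[9] Steve Hanneke, Idan Mehalel, and Shay Moran. Sample complexity of autoregressive reasoning: Chain-of-thought vs. end-to-end, 2026. arXiv:2604.12013.

[10] Steve Hanneke, Qinglin Meng, Shay Moran, and Amirreza Shaeiri. An optimal Sauer lemma over $k$-ary alphabets, 2026. arXiv:2604.12952.

[11] David Haussler, Nick Littlestone, and Manfred K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115(2):248–292, 1994.

[12] Eric Hou. Local regularization does not characterize multiclass PAC learnability, 2026. arXiv:2607.23449.

[13] Peter McMullen. The maximum numbers of faces of a convex polytope. *Mathematika*, 17:179–184, 1970.

[14] Jaroslav Nešetřil and Vojtěch Rödl. On a probabilistic graph-theoretical method. *Proceedings of the American Mathematical Society*, 72(2):417–421, 1978.

[15] Chirag Pabbaraju. Multiclass learnability does not imply sample compression. In *ALT*, 2024.

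[16] Chirag Pabbaraju. The optimal sample complexity of multiclass and list learning, 2026. arXiv:2604.24749.

[17] Chirag Pabbaraju. Optimal unambiguous DNFs and Alon-Saks-Seymour, 2026. arXiv:2608.02533.

[18] Benjamin I. P. Rubinstein, Peter L. Bartlett, and J. Hyam Rubinstein. Shifting: One-inclusion mistake bounds and sample compression. *Journal of Computer and System Sciences*, 75(1):37–59, 2009.

[19] Benjamin I. P. Rubinstein, Peter L. Bartlett, and J. Hyam Rubinstein. Erratum to "Shifting: One-inclusion mistake bounds and sample compression", 2009.

[20] Hans Ulrich Simon and Balázs Szörényi. One-inclusion hypergraph density revisited. *Information Processing Letters*, 110:341–344, 2010.
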